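# Provably Efficient Algorithm for Contractual Reinforcement Learning with Unknown Costs and Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contractual reinforcement learning, in which a principal pays a far-sighted agent to control an episodic Markov decision process but cannot condition payments on his actions. Square-root regret was known when the principal knows the agent's costs and observes his actions. With unknown costs, the known rate was $\tilde O(T^{2/3})$, for horizon one only. We propose a polynomial-time algorithm, Survey-and-Mix (SAM). Given one contract that strictly induces each action, SAM has $\tilde O(\sqrt T)$ regret against the best history-dependent contract. Costs, transitions and rewards are unknown, actions are hidden, and no ergodicity is assumed. Lower bounds show that this rate is optimal. The rate persists when the inducing contracts merely exist, with a larger additive term and running time.

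## 1 Introduction

Contractual reinforcement learning (Wu et al., 2024) asks how a principal can learn to pay an agent who carries out a sequential task. Consider a landowner (principal) who hires a forester (agent) to restore a plot over $H$ seasons. Each season the forester chooses a treatment (action $a$) at a private cost, and the condition of the plot (state $s$) changes at random. The landowner can tie payments only to the conditions she sees. The forester plans ahead, so a bonus in the last season affects his work in the first. The landowner repeats this interaction $T$ times and wants to earn nearly as much as the best contract would.

Wu et al. (2024) prove $\tilde O(\sqrt T)$ regret when costs are known and actions are observed. For unknown costs they obtain $\tilde O(T^{2/3})$ when $H=1$, and give no bound for a far-sighted agent. Their multi-step result also trades statistical against computational efficiency, and they ask whether both can be had at once. Bollini et al. (2024) compute near-optimal history-dependent contracts, but require the model to be known.

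Our starting point is the method that Wang et al. (2025), building on Chen et al. (2023), use to identify the best scoring rule. They solve an optimistic linear program and mix its solution with a rule known to induce the desired action. Binary search along the mixing segment refines the constraints, and tuned mixing weights balance normal against forced exploration.

Each weight must dominate the error in the incentive constraints, which creates two obstacles in a Markov decision process (MDP). First, the constraints involve states and actions that a good contract avoids, so estimating them from samples is expensive. Second, mixing at one step perturbs the incentives at all earlier steps, so errors compound exponentially in $H$.

We remove both obstacles by obtaining *every* number in the incentive constraints from binary search. When a far-sighted agent is nearly indifferent between two actions, his choice reveals how he values a small chance of any later contract. These values determine the later transitions, without any need to visit the later states. Exponential precision then costs only polynomially many episodes. With $S$ states per step, $A$ actions and payment cap $B$, our contributions are as follows.

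- SAM runs in polynomial time and has regret $\tilde O(H\sqrt{\kappa SABT})$, plus a term polylogarithmic in $T$. The instance-dependent parameter satisfies $\kappa\le SH^2$. It equals $1$ when the first action affects the probability of every possible next state.
- For $H=1$, SAM uses ordinary one-step contracts and improves the unknown-cost rate from $T^{2/3}$ to $\sqrt T$. For $H>1$, it achieves statistical and computational efficiency together, for a principal who can commit to history-dependent contracts.
- We prove lower bounds $\Omega(\sqrt{BT})$ and $\Omega(H\sqrt{SAT})$ on instances with $\kappa=1$. We also show that knowing the inducing contracts does not affect the leading term of the upper bound.

## 2 Related Work

**Contracts in MDPs.** Wu et al. (2024) and Ivanov et al. (2024) use Markov contracts. Bollini et al. (2024) show that under commitment these are suboptimal and NP-hard to optimize. We use their larger class, so our benchmark is at least as strong as any Markov benchmark. Our planner uses promised utilities (Spear & Srivastava, 1987; Bollini et al., 2024) and the approximate value sets of Gan et al. (2023). The latter obtain $\tilde O(T^{2/3})$ regret for both players in a different model with approximate incentive compatibility.

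**Online contract design.** Without an inducibility margin, known rates for general contracts are slower than $\sqrt T$ (Zhu et al., 2023; Bacchiocchi et al., 2024; Ai et al., 2026). Square-root regret is known when actions can be paid for directly (Scheid et al., 2024), and for a fixed single-dimensional type with two actions (Poiani et al., 2026). These models all have one step.

**Learning from best responses.** Locating response regions by bisection goes back to Letchford et al. (2009), and Wu et al. (2024) also separate hyperplane search from online learning. We take finite differences at a random point, as Lee et al. (2018) do. The idea that choices reveal beliefs appears in Lin & Li (2025) for a receiver's prior, and in Richens et al. (2025) for a goal-directed agent's transition model. Yılmaz et al. (2026) study a principal who must infer an agent's differing model. We extract such information through bounded payments, with unknown costs and unobserved actions.

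## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\mathbf 1_z$ for a coordinate vector. The symbols $O$ and $\lesssim$ hide absolute constants, and $\tilde O$ also hides logarithms.

### 3.1 Contractual reinforcement learning model

The states form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, each of size at most $S$. The last layer is terminal. Every other state has between $1$ and $A$ actions, so a random initial state can be modeled by a one-action first step.

Action $a$ at $s\in\mathcal S_h$ has a transition law $P_{s,a}$ on $\mathcal S_{h+1}$ and costs the agent $c_{s,a}\in[0,1]$. It gives the principal a random reward in $[0,1]$ with mean $1-d_{s,a}$. The agent knows $P$ and $c$. The principal knows none of $P,c,d$.

**Interaction protocol.** In each episode the principal commits to a *contract*. It specifies, as a function of the states and signals so far, a finitely supported public signal and a payment vector. Step $h$ proceeds as follows.

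1. The signal is drawn and the vector $x_h\in[0,B]^{\mathcal S_{h+1}}$ is announced, where $B\ge1$.
2. The agent privately chooses $a_h$.
3. The principal observes $s_{h+1}\sim P_{s_h,a_h}$ and her reward, and pays $x_h(s_{h+1})$.

At every history, the agent maximizes his expected payments minus costs over the rest of the episode. He may break ties by any rule depending on the past.

### 3.2 Learning objectives

The principal's loss is $J=\mathbb E\sum_h[d_{s_h,a_h}+x_h(s_{h+1})]$, which is $H$ minus her profit. It is at most $M:=H(B+1)$. Let $J^*$ be its infimum over all contracts and best responses. Paying nothing shows that $J^*\le H$.

Let $J_t$ be the loss in episode $t$, conditional on the past. We minimize
$$\mathrm{Reg}(T)=\sum_{t=1}^T(J_t-J^*).$$
We also consider identifying a near-optimal contract with a budget of $T$ episodes.

## 4 Learning the Optimal Contract

Section 4.1 reduces each decision of the agent to a linear one. Section 4.2 states what the principal can learn about these decisions. Section 4.3 builds an optimistic plan from that information.

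### 4.1 Simplify the agent's problem

Let $U^0(s)$ be the agent's optimal value at $s$ when he is never paid. The *rent* of a contract starting at $s$ is his optimal value under it, minus $U^0(s)$. In layer $h$, rents lie in $[0,B_h]$, where $B_h=(H-h+1)B\le M$.

After the signal at $s\in\mathcal S_h$, define the *incentive vector* $w$ by letting $w(z)$ be $x_h(z)$ plus the rent of the continuation at $z$. Then $w\in W_s:=[0,B_h]^{\mathcal S_{h+1}}$. The agent maximizes
$$\ell_{s,a}(w)=P_{s,a}\cdot w-g_{s,a},\qquad g_{s,a}=U^0(s)+c_{s,a}-P_{s,a}\cdot U^0\in[0,H].$$
His rent given the signal is $R_s(w)=\max_a\ell_{s,a}(w)$. The response region of $a$ is $V_{s,a}=\{w\in W_s:\ell_{s,a}(w)=R_s(w)\}$. We drop the subscript $s$ when it is clear.

We use the oracle of Chen et al. (2023) and Wang et al. (2025) at each state. Section 5.2 relaxes it.

**Assumption 1 (Action-informed oracle).** The principal knows $\gamma\in(0,1]$ and *anchors* $\tilde x_{s,a}\in[0,B]^{\mathcal S_{h+1}}$ such that $\ell_{s,a}(\tilde x_{s,a})\ge\ell_{s,b}(\tilde x_{s,a})+\gamma$ for all $b\ne a$.

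In words, paying $\tilde x_{s,a}$ once, and nothing afterwards, strictly induces $a$. We may assume that all anchor entries lie in $[\gamma,B-\gamma]$. To arrange this, replace $\tilde x$ by $(1-\frac{\gamma}{2B})\tilde x+\frac\gamma4\mathbf 1$, which moves each entry by at most $\gamma/4$, and then replace $\gamma$ by $\gamma/4$.

For a failure probability $\delta\in(0,1)$, set
$$Q=\Big\lceil\frac{100\,SAMT}{\gamma\delta}\Big\rceil,\qquad L=2\log Q,\qquad\alpha_h=Q^{-h},\qquad\zeta=Q^{-H-1}.$$

### 4.2 Learning response regions and later transitions

**Definition 1 (Chart and model).** A *chart* of $s$ consists of a set $D\subseteq\mathcal S_{h+1}$ and polytopes $\hat V_a$ with
$$V_a\subseteq\hat V_a\subseteq\{w\in W_s:\ell_a(w)\ge R_s(w)-\zeta\},\tag{1}$$
such that membership of $w\in W_s$ in $\hat V_a$ depends only on its coordinates in $D$.

A *model* of $s$ consists of affine functions $\hat\ell_a$, with linear parts $\hat P_a$, such that
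$$0\le\hat P_a\le P_a,\qquad\|P_a-\hat P_a\|_1\le\zeta,\qquad|\hat\ell_a-\ell_a|\le\zeta/4\ \text{ on }W_s.\tag{2}$$

A model yields a chart, with $D=\bigcup_a\operatorname{supp}\hat P_a$ and $\hat V_a=\{w\in W_s:\hat\ell_a(w)\ge\hat\ell_b(w)-\zeta/2\ \ \forall b\}$. A family of models is *closed* if it has a model for every nonterminal state in each of its sets $D$.

The procedure Survey$(s)$, given in Appendix A, makes a sequence of *probes*. A probe is a contract that starts at $s$ and runs to the end of the episode. Let
$$n_0=2\lceil50(S+L)M^2/\gamma^2\rceil,$$
or $n_0=1$ if actions are observed. Appendix A also defines a *clean* run, in which all statistical tests and confidence bounds succeed. Lemma 4 shows that the run is clean with high probability.

**Lemma 1.** *On a clean run, Survey$(s)$ needs at most $N=O(n_0S^2A^2H^3L)$ probes. It returns a chart $(D,\hat V)$ of $s$ and a closed family of models covering the nonterminal states of $D$. Every successor $z\notin D$ satisfies $|P_{s,a}(z)-P_{s,b}(z)|\le1/T$ for all $a,b$.*

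If a state receives several models, we keep the first. This preserves closedness.

### 4.3 Solving for the optimal contract via linear programs

Samples enter only the objective. Suppose the plan has recommended $a$ at $s$ in $n$ earlier episodes, and let $\bar P,\bar d$ be the resulting empirical means. Put
$$\underline P(z)=\Big(\bar P(z)-\sqrt{2\bar P(z)L/n}-L/n\Big)_+,\qquad\underline d=\big(\bar d-\sqrt{L/n}\big)_+ .$$
Square roots are rounded up to multiples of $1/Q$, and both quantities are $0$ if $n=0$. On a clean run, reading $n$ as $\max(n,1)$,
$$0\le P(z)-\underline P(z)\lesssim\sqrt{P(z)L/n}+L/n,\qquad0\le d-\underline d\lesssim\sqrt{L/n}.\tag{3}$$

The plan has two modes. In *free mode* nothing has been promised to the agent, and we use the chart returned by the state's survey. In *promise mode* a rent has been promised, and we use the chart of the state's model.

Working backwards, we compute a number $\underline J(s)$ for each nonterminal state, and a finite set $E_s$ of (rent, loss) pairs for each modeled state. Terminal states have $E_z=\{(0,0)\}$.

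A *move* consists of an action $a$, payments $x(z)\in[0,B]$ and pairs $(u_z,j_z)\in\operatorname{conv}E_z$ for $z\in D$. We require $w:=x+u\in\hat V_a$, where $x$ and $u$ vanish off $D$. Set $f(z)=x(z)+j_z$ on $D$. The *optimistic loss* of the move is $\underline d_{s,a}+P^-\cdot f$, where:

- in free mode, $P^-=\underline P_{s,a}$ and $f(z)=\underline J(z)$ off $D$;
- in promise mode, $P^-=\hat P_{s,a}$ and $f(z)=0$ off $D$.

**Free mode.** If Survey$(s)$ has finished, $\underline J(s)$ is the least optimistic loss of a move. Otherwise $\underline J(s)=0$.

**Promise mode.** Fix a multiple $j\in[0,M+1]$ of $1/Q$. Consider those $u\in[0,B_h]$ for which some lottery over moves has expected optimistic loss at most $j$ and $|\mathbb E\hat\ell_a(w)-u|\le\zeta$. By convexity, one move per action suffices. Multiplying the variables of each move by its probability makes the constraints linear. These $u$ therefore form an interval, found by two linear programs.

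If the interval is nonempty, round its endpoints outward to multiples of $\zeta$, capped at $B_h$. Add the two pairs $(u,j)$ to $E_s$ and store their lotteries. Each stored lottery satisfies $|\mathbb E\hat\ell_a(w)-u|\le2\zeta$. Only the loss is enumerated, so $E_s$ has polynomial size even though rents have exponential precision.

**Lemma 2.** *On a clean run, take any contract starting at $s\in\mathcal S_h$ and any best response, with rent $u$ and loss $J$. Then $\underline J(s)\le J+(H-h+1)/Q$. If $s$ has a model, then $(u,j)\in\operatorname{conv}E_s$ for some $j\le J+(H-h+1)/Q$.*

## 5 Learning Algorithm

### 5.1 Survey-and-Mix (SAM)

**Definition 2 (Problem complexity).** A transition $(s,z)$ is *inert* if $P_{s,a}(z)>0$ for some $a$, and $|P_{s,a}(z)-P_{s,b}(z)|\le1/T$ for all $a,b$. Let $\mathcal F$ consist of $s_1$ and the nonterminal states reachable from it by inert transitions. Let $H_{\mathcal F}$ be the number of layers that meet $\mathcal F$. The complexity is
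$$\kappa=|\mathcal F|H_{\mathcal F}\le SH^2 .$$

The algorithm does not need to know $\kappa$.

> **Algorithm 1: Survey-and-Mix.** In each episode, recompute the plan of Section 4.3 and commit to the following contract, starting in free mode. At $s\in\mathcal S_h$:
>
> 1. In free mode, if Survey$(s)$ is unfinished, run its next probe. *(Forced exploration)*
> 2. Otherwise select a move. In free mode, take one attaining $\underline J(s)$. In promise mode with pair $(u,j)$, draw an element of $E_s$ with mean $(u,j)$, and then draw a move from its lottery.
> 3. Announce $(1-\alpha_h)x+\alpha_h\tilde x_{s,a}$. Record the reward and the next state $z$ as a sample of $(s,a)$. *(Sampling rule)*
> 4. With probability $\alpha_h$, *stop*: pay nothing in later steps. Otherwise, if $z\in D$, enter promise mode with $(u_z,j_z)$. If $z\notin D$, remain in free mode, or stop if in promise mode.

**Sampling rule.** Call a step *planned* if it reaches line 3. The stopping lottery scales future rents by $1-\alpha_h$. The whole incentive vector is therefore mixed with the anchor, and payments stay within the cap. Each weight is large enough to absorb the effect of all later mixing.

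**Lemma 3.** *On a clean run, at every planned step, the action of the move is the agent's unique best response.*

**Forced exploration.** A probe is triggered only when the plan itself reaches an unsurveyed state in free mode. No episodes are spent trying to reach rare states, which is why ergodicity is not needed. Let $p_t$ be the conditional probability of a probe in episode $t$.

**Lemma 4.** *With probability at least $1-\delta$, the run is clean, $\sum_tp_t\lesssim|\mathcal F|N$, and*
$$\sum_t(J_t-J^*-Mp_t)\lesssim LH\sqrt{\kappa SABT}+\kappa SAML^2.$$

Together, these lemmas give the main result.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, SAM satisfies*
$$\mathrm{Reg}(T)\lesssim LH\sqrt{\kappa SABT}+n_0|\mathcal F|S^2A^2H^4BL^2.\tag{4}$$
*Its running time is polynomial in $S,A,H,B,T,1/\gamma,1/\delta$ and the bit length of its inputs.*

**Remark 1.** The leading term is $\tilde O(H^2S\sqrt{ABT})$ on every instance. When $\kappa=1$ and $B=O(1)$, it is $\tilde O(H\sqrt{SAT})$. For comparison, a learner who chooses the actions herself has worst-case regret $\Omega(\sqrt{H^3SAT})$ (Domingues et al., 2021). The difference is that the agent's first choice reveals the later transitions. With observed actions, all of (4) depends only logarithmically on $1/\gamma$.

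**Corollary 1 (Best contract identification).** *On the event of Lemma 4, the uniform public lottery over the $T$ contracts played has loss at most $J^*+O(\mathcal R/T)$ under every best response, where $\mathcal R$ is the right side of (4).*

For $\kappa=1$, the leading term is optimal up to logarithms in $B,T$ when the sizes are constant, and in $H,S,A,T$ when $B$ is constant.

**Theorem 2.** *The following hold for every algorithm, even with the oracle and observed actions.*

*(a) If $T\ge B$, some instance with $H=1$, $S=A=2$ and $\gamma=1/8$ has $\mathbb E\,\mathrm{Reg}(T)\ge\sqrt{BT}/64$.*

*(b) Let $H,A\ge2$, $S\ge3$ and $T\ge CS^2A$, for an absolute constant $C$. Some instance with $B=\kappa=1$ and $\gamma=1/(2SA^2)$ has $\mathbb E\,\mathrm{Reg}(T)=\Omega(H\sqrt{SAT})$.*

### 5.2 SAM without the oracle

**Corollary 2.** *Suppose that, instead of anchors, the principal knows $\gamma$ and an unlabeled list of $K$ payment vectors for each state, which contains an anchor for every action. Then Theorem 1 holds with additive term $K\cdot\mathrm{poly}(S,A,H,B,1/\gamma,L)$, and with running time also polynomial in $K$.*

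If anchors with margin $\gamma$ merely exist, a grid of mesh $\gamma/4$ is such a list, with margin $\gamma/2$ and $K\le(5B/\gamma)^S$.

Wu et al. (2024) assume *$\lambda$-inducibility*: each action $a$ has an event $e$ with $(P_a-P_b)\cdot e\ge\lambda$ for all $b\ne a$. If this holds at each state and $B\ge(H+1)/\lambda$, then $Be$ is an anchor with margin $1$, because $g\in[0,H]$. Theorem 1 therefore applies when the events are known. When they are not, Corollary 2 applies with $K=2^S$.

## 6 Conclusion

Unknown costs and hidden actions do not prevent square-root regret in contractual reinforcement learning. Binary search on a far-sighted agent's choices makes the incentive constraints precise enough for conservative mixing to work across many steps.

The method relies on exact best responses, and for $H>1$ it uses history-dependent lotteries. We do not address learners restricted to Markov contracts. The best additive term and the best dependence on $\kappa$ also remain open.

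## A Omitted Algorithms

Fix $s\in\mathcal S_h$, and put $\eta=\zeta/Q^2$, $\xi=\eta/Q$ and $\sigma=\xi/Q^5$.

### A.1 Binary search

For $b\ne a$, let $m_{ab}=\ell_a(\tilde x_a)-\ell_b(\tilde x_a)\in[\gamma,M]$ and $v_{ab}=(P_b-P_a)/m_{ab}$. Then $\|v_{ab}\|_1\le2/\gamma$ and
$$v_{ab}\cdot(w-\tilde x_a)=1+\frac{\ell_b(w)-\ell_a(w)}{m_{ab}}.\tag{5}$$
Define
$$\phi_a(w)=\max\Big(0,\ \max_{b\ne a}v_{ab}\cdot(w-\tilde x_a)\Big).$$
Action $a$ is a best response exactly when $\phi_a(w)\le1$, and is the unique one when $\phi_a(w)<1$. The function $\phi_a$ is positively homogeneous about $\tilde x_a$ and is at most $Q$ on $W_s$.

The principal can create any known incentive vector $w\in W_s$. If the next state is $z$, she pays $w(z)/(H-h+1)$ at each of the steps $h,\dots,H$.

**Test$(a,w)$.** Make $n_0/2$ probes with incentive vector $\tilde x_a$ and $n_0/2$ with $w$. Answer "yes" if the two empirical laws of the next state are within $\gamma/(2M)$ in $\ell_1$. With observed actions, make one probe with $w$ and answer "yes" if $a$ is played. The test is *correct* if it answers "yes" whenever $\phi_a(w)<1$ and "no" whenever $\phi_a(w)>1$.

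**Search$(a,w)$.** Bisect $\theta\in[0,1]$ using Test$(a,\tilde x_a+\theta(w-\tilde x_a))$, keeping the upper half on "yes". If the tests are correct, the interval always contains $1/\max(1,\phi_a(w))\ge1/Q$. After $k$ tests, the reciprocal of its upper endpoint is within $Q^22^{-k}$ of $\max(1,\phi_a(w))$. Accuracy $\nu$ therefore takes $O(\log(Q/\nu))$ tests.

Neither procedure needs to know $w$. It suffices that the principal can create the queried vectors.

### A.2 Survey

For a set $\mathcal N_a$ of stored vectors, write
$$\hat\phi_a(w)=\max\Big(0,\ \max_{v\in\mathcal N_a}v\cdot(w-\tilde x_a)\Big).$$

> **Algorithm 2: Survey$(s)$.** Start with all $\mathcal N_a$ empty.
>
> 1. While some $a\ne b$ and $w\in W_s$ satisfy $\hat\phi_a(w),\hat\phi_b(w)\le1-\eta$, do the following for $(a,b)$, and then with $a$ and $b$ exchanged.
>    - Draw $k$ uniformly from $[Q^2]^{\mathcal S_{h+1}}$ and set $y=(1-\xi)w+\xi\tilde x_b+\sigma k$.
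>    - Run Search$(a,\cdot)$ at $y$ and at every $y+\sigma\mathbf 1_z$, with accuracy $\sigma\xi/(2S)$.
>    - If the result at $y$ exceeds $1+Q\sigma$, add the vector of difference quotients to $\mathcal N_a$, and remember $y$.
> 2. If $h=H$, set $D=\mathcal S_{H+1}$. Otherwise, let $D$ contain each $z$ with $|v(z)|>2\xi$ for some stored $v$.
> 3. Obtain $\bar\phi_a$ from $\hat\phi_a$ by setting the stored vectors to zero off $D$. Set $\hat V_a=\{w\in W_s:\bar\phi_a(w)\le1+\eta\}$.
> 4. Starting from $D$, build models as in the third and fourth steps of Appendix B.

A drawn point $y$ is *regular* if $\phi_a$ is affine on every segment $[y-\sigma\mathbf 1_z,y+\sigma\mathbf 1_z]$. The run is *clean* up to a given episode if all completed tests are correct, all drawn points are regular, and (3) has held throughout. Lemmas 1–3 use cleanness only up to the current episode. If an unclean run makes an instruction undefined, SAM pays nothing from then on.

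## B Proof of Lemma 1

**First step: each stored vector describes a new constraint.** We show by induction that each vector added to $\mathcal N_a$ is within $\xi$ in $\ell_1$ of some $v_{ab'}$, and that no earlier member of $\mathcal N_a$ is within $\xi$ of that $v_{ab'}$. The hypothesis implies that $\hat\phi_a$ is $(3/\gamma)$-Lipschitz in $\ell_\infty$ and that
$$\hat\phi_a\le\phi_a+\xi M\le\phi_a+\eta/4\quad\text{on }W_s.\tag{6}$$

The point $y^0=(1-\xi)w+\xi\tilde x_b$ is at distance at least $\xi\gamma\ge\sigma(Q^2+1)$ from the boundary of $W_s$. Hence all points $y\pm\sigma\mathbf 1_z$ lie in $W_s$.

If a vector is added, then $\phi_a(y)>1+(Q-1)\sigma$, so $\phi_a>1$ on all the coordinate segments. Let $v_{ab'}$ attain the maximum at $y$. By regularity, its coordinates are the slopes of $\phi_a$ on these segments. Each difference quotient has error at most $\xi/S$, so the added vector is within $\xi$ of $v_{ab'}$.

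Before the addition,
$$\hat\phi_a(y)\le1-\eta+(3/\gamma)(\xi M+Q^2\sigma)\le1-\eta/2.$$
An earlier vector within $\xi$ of $v_{ab'}$ would give $\hat\phi_a(y)\ge\phi_a(y)-\xi M>1-\eta/4$, a contradiction. This completes the induction.

Every iteration adds a vector. Indeed, in one of the two orders we have $\ell_b(w)\ge\ell_a(w)$, and hence $\ell_b(y^0)-\ell_a(y^0)\ge\xi\gamma$. By (5),
$$\phi_a(y)\ge1+\xi\gamma/M-2Q^2\sigma/\gamma\ge1+Q^4\sigma,$$
so the threshold is passed. There are therefore at most $A^2$ iterations.

**Second step: the output is a chart.** We claim that, at termination, $\hat\phi_a(w)\le1-Q\eta$ implies $w\in V_a$. Otherwise $w\in V_b$ for some $b\ne a$. Put $w'=(1-2\eta)w+2\eta\tilde x_b$. Homogeneity, (6) and the Lipschitz bound give
$$\hat\phi_b(w')\le(1-2\eta)(1+\eta)\le1-\eta,\qquad\hat\phi_a(w')\le1-Q\eta+6\eta M/\gamma\le1-\eta.$$
This contradicts termination.

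We have $|\bar\phi_a-\hat\phi_a|\le2\xi SM\le\eta/2$, so (6) gives $V_a\subseteq\hat V_a$. Conversely, let $w\in\hat V_a$, so that $\hat\phi_a(w)\le1+2\eta$. By homogeneity and the claim, $(1-2Q\eta)w+2Q\eta\tilde x_a\in V_a$. This point is within $2Q\eta M$ of $w$, so
$$\ell_a(w)\ge R_s(w)-4Q\eta M\ge R_s(w)-\zeta.$$
This proves (1).

Now let $z\notin D$ and $w\in V_a\cap V_b$. Change $w(z)$ by $\pm1/2$, staying in $W_s$. The new point lies in $\hat V_a\cap\hat V_b$, so $|\ell_a-\ell_b|\le\zeta$ there. Since $\ell_a(w)=\ell_b(w)$, we get $|P_a(z)-P_b(z)|\le2\zeta$.

The nonempty closed sets $V_a$ cover the connected set $W_s$, so their intersection graph is connected. Hence any two actions differ at $z$ by at most $2A\zeta\le1/T$.

**Third step: measuring rents at a nonterminal $z\in D$.** Take $v\in\mathcal N_a$ with $|v(z)|>2\xi$, together with its point $y$. For any contract $\pi$ starting at $z$, with unknown rent $R(\pi)\in[0,M]$, regularity gives
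$$1<\phi_a\Big(y+\frac\sigma MR(\pi)\mathbf 1_z\Big)=\mu_0+\mu_1R(\pi),\qquad|\mu_1|\ge\frac{\xi\sigma}M.\tag{7}$$
The constants $\mu_0,\mu_1$ do not depend on $\pi$.

Search can evaluate (7). Its queries have the form $w^0+pR(\pi)\mathbf 1_z$, where $w^0=(1-\theta)\tilde x_a+\theta y$ and $p=\theta\sigma/M$ are known. Coordinates other than $z$ are created as in Appendix A.1. On a transition to $z$, pay
$$\beta=\frac{w^0(z)}{1+(1-p)(H-h)}.$$
Then run $\pi$ with probability $p$, and otherwise pay $\beta$ at each remaining step. This creates the required coordinate. The cap $\beta\le B$ holds because $w^0(z)\le B_h-\sigma$ and $p(H-h)B\le\sigma$.

Say that a state has a *meter* of sensitivity $|\mu_1|>0$ if a Search at $s$ can evaluate $\mu_0+\mu_1R(\pi)$ for every contract $\pi$ starting at that state. Paying nothing has rent $0$, and a single flat payment of $1$ has rent $1$. These two contracts determine $\mu_0$ and $\mu_1$. Three searches thus give $R(\pi)$ to accuracy $\nu$, using $O(\log(Q/(|\mu_1|\nu)))$ tests.

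**Fourth step: from meters to models.** Suppose $z$ has a meter. By the anchor margin, for each action $b$ and successor $z'$,
$$R_z(\tilde x_{z,b}+\theta\mathbf 1_{z'})=\ell_{z,b}(\tilde x_{z,b})+\theta P_{z,b}(z')\qquad(0\le\theta\le\gamma).\tag{8}$$
The left side is the rent of a one-step contract. Measure it at $\theta=0$ and $\theta=\gamma$ with accuracy $\gamma\xi/2$. This gives an estimate $\tilde P(z')$ within $\xi$ of $P_{z,b}(z')$.

Set $\hat P_{z,b}=(\tilde P-2\xi)_+$. Let $\hat\ell_{z,b}$ have this linear part and take the measured value at the anchor. Then $0\le P_{z,b}-\hat P_{z,b}\le3\xi$ entrywise, and $|\hat\ell_{z,b}-\ell_{z,b}|\le\xi+3S\xi M\le\zeta/4$. So (2) holds.

Suppose $z'$ is nonterminal and $\hat P_{z,b}(z')>0$. Then $P_{z,b}(z')>\xi$. Given a contract $\pi'$ starting at $z'$, consider the following contract at $z$. Pay $\tilde x_{z,b}$. If the next state is $z'$, run $\pi'$ with probability $\gamma/M$. In all other cases pay nothing more. By (8), its rent is
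$$\ell_{z,b}(\tilde x_{z,b})+P_{z,b}(z')\frac\gamma MR(\pi').$$
Thus $z'$ has a meter, whose sensitivity is at least $\xi/Q$ times that of $z$.

Proceed layer by layer, keeping one meter per state. The resulting family of models is closed. All sensitivities are at least $Q^{-O(H^2)}$, so each of the $O(HS^2A)$ measurements takes $O(H^2L)$ tests. Line 1 of Algorithm 2 takes $O(A^2SHL)$ tests. Multiplying by $n_0$ gives the bound on $N$. ∎

## C Proof of Lemmas 2–4 and Theorem 1

### C.1 Proof of Lemma 2

We use backward induction, with $E_z=\{(0,0)\}$ as the base case. Condition on the first signal and on the agent's action $a$. Let $x^\circ$ be the payment vector, and let $u_z^\circ$ and $J_z$ be the continuation rents and losses. Then $w^\circ=x^\circ+u^\circ\in V_a$.

In either mode, each $z\in D$ is terminal or has a model. By induction we may choose $(u_z^\circ,j_z)\in\operatorname{conv}E_z$ with $j_z\le J_z+(H-h)/Q$. Keep the payments $x^\circ$ on $D$. The resulting $w$ agrees with $w^\circ$ on $D$, so $w\in\hat V_a$ and we have a move.

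For every $z$, this move has $0\le f(z)\le x^\circ(z)+J_z+(H-h)/Q$. Also $0\le P^-\le P$ and $\underline d\le d$. Its optimistic loss is therefore at most the true conditional loss plus $(H-h)/Q$. Averaging over the signal and the action proves the bound on $\underline J(s)$ when $s$ is surveyed. Otherwise $\underline J(s)=0$ and the bound is immediate.

In promise mode, $\hat\ell_a(w)=\hat\ell_a(w^\circ)$, which is within $\zeta/4$ of $R_s(w^\circ)$. So the lottery over these moves has $|\mathbb E\hat\ell_a(w)-u|\le\zeta$. Round its expected optimistic loss up to a multiple $j$ of $1/Q$. Then $j\le J+(H-h+1)/Q\le M+1$, and $u$ lies in the interval computed for $j$. ∎

### C.2 Proof of Lemma 3

We prove the lemma by backward induction, together with a second claim: in promise mode in layer $h$ with pair $(u,j)$, the true rent is within $2M\alpha_h$ of $u$. This claim is trivial in layer $H+1$.

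Fix a move at step $h$. Let $w'(z)$ be $x(z)$ plus the true rent at $z$, given that the $\alpha_h$-lottery does not stop the contract. Then $w'\in W_s$, and the true incentive vector is
$$w^\dagger=(1-\alpha_h)w'+\alpha_h\tilde x_a .$$
Let $w''$ equal $w$ on $D$ and $w'$ off $D$. Then $w''\in\hat V_a$, and by induction $\|w'-w''\|_\infty\le2M\alpha_{h+1}$. For $b\ne a$, (1) gives
$$\ell_a(w^\dagger)-\ell_b(w^\dagger)\ge\alpha_h\gamma-\zeta-4M\alpha_{h+1}\ge\alpha_h(\gamma-5M/Q)>0.$$
So $a$ is the unique best response.

In promise mode $w''=w$, so the rent $\ell_a(w^\dagger)$ is within $M\alpha_h+2M\alpha_{h+1}+\zeta/4$ of $\hat\ell_a(w)$. Averaging over the lottery adds an error of at most $2\zeta$. The total is at most $\alpha_h(M+(2M+3)/Q)\le2M\alpha_h$. ∎

### C.3 Proof of Lemma 4

**First step: the run is clean.** We bound the probability of a first failure. At most $T+SH$ tests are started, and at most that many points are drawn.

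*Tests.* If $\phi_a(w)<1$, both halves of the test sample from $P_a$. If $\phi_a(w)>1$, every best response $b$ to $w$ satisfies $(P_a-P_b)\cdot(\tilde x_a-w)\ge\gamma$. Every average of such $P_b$ is then at $\ell_1$-distance at least $\gamma/M$ from $P_a$.

Apply the Azuma–Hoeffding inequality to each of the $2^S$ sign vectors. Each empirical law is within $\gamma/(5M)$ of the average of its conditional laws, except with probability $2^Se^{-S-L}\le Q^{-2}$. So a test is incorrect with probability at most $2Q^{-2}$.

*Points.* On a coordinate line, $\phi_a$ has at most $A$ breakpoints. Given the other coordinates of $k$, each breakpoint excludes at most two values of $k(z)$. So a point is irregular with probability at most $2SA/Q^2$.

*Confidence bounds.* Until the first failure, Lemma 3 shows that the samples recorded for $(s,a)$ form an initial segment of an i.i.d. sequence with the correct law. For each $s,a,z,n$, Bernstein's inequality gives
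$$|\bar P(z)-P(z)|\le\sqrt{2P(z)L/n}+L/n,$$
except with probability $2Q^{-2}$. Considering the cases $\bar P(z)\le P(z)$ and $\bar P(z)>P(z)$ shows that $\underline P(z)\le P(z)$. The inequality also gives $\bar P(z)\le2P(z)+2L/n$, which yields the upper bound in (3). Hoeffding's inequality handles $\underline d$.

By the choice of $Q$, these failure probabilities sum to less than $\delta/2$.

**Second step: one episode.** Fix an episode $t$ with a clean past, and take expectations conditional on that past. Let $I_h$ indicate that step $h$ is planned, with $I_{H+1}=0$. On arrival at step $h$, let $Y_h$ be $\underline J(s_h)$ in free mode and $j$ in promise mode. Define
$$e_h=I_h\big[d-\underline d+(P-P^-)\cdot f\big]\ge0,\qquad G_t=\sum_h\mathbb Ee_h,$$
where all quantities refer to the move at step $h$. Lemma 2, applied to the zero contract, gives $\underline J\le2H$. Hence $0\le f\le2M$.

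By construction, the expected optimistic loss of the move is at most $Y_h$. Also $x(s_{h+1})+I_{h+1}Y_{h+1}\le f(s_{h+1})$ at a planned step. By Lemma 3, the agent plays the action of the move. Therefore
$$\mathbb E\big[I_h(d+x(s_{h+1}))+I_{h+1}Y_{h+1}\big]\le\mathbb E\big[I_h(d+P\cdot f)\big]\le\mathbb E[I_hY_h]+\mathbb Ee_h.\tag{9}$$
Summing over $h$ and using Lemma 2, the planned loss before mixing is at most $\underline J(s_1)+G_t\le J^*+H/Q+G_t$.

Mixing adds at most $2B/Q$. The contract stops with probability at most $\sum_h\alpha_h+H\zeta\le3/Q$. The loss after a stop or during a probe is at most $M$. Hence
$$J_t-J^*\le G_t+Mp_t+1/T.\tag{10}$$
Iterating (9) also gives, for every $h$,
$$\mathbb E[I_h\,P\cdot f]\le2H+G_t.\tag{11}$$

Let $n_h$ be the sample count of $(s_h,a_h)$, or $1$ if that count is zero. Put $Z_t=\mathbb E\sum_hI_h/n_h$, and let $X_t$ be the same expression restricted to free mode.

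In promise mode, $(P-P^-)\cdot f\le2M\zeta$. In free mode, (3) and the Cauchy–Schwarz inequality give
$$(P-P^-)\cdot f\lesssim\sqrt{SLM\,(P\cdot f)/n_h}+SLM/n_h.$$
By Lemma 1, free mode stays within $\mathcal F$, so it occurs in at most $H_{\mathcal F}$ layers. Cauchy–Schwarz and (11) now give
$$G_t\lesssim\sqrt{LHZ_t}+\sqrt{SLMH_{\mathcal F}X_t(H+G_t)}+SLMX_t+1/T.$$
By the AM–GM inequality, the $G_t$ on the right can be absorbed:
$$G_t\lesssim\sqrt{LHZ_t}+\sqrt{SLMHH_{\mathcal F}X_t}+SLMH_{\mathcal F}X_t+1/T.\tag{12}$$

**Third step: summing over episodes.** Let $\chi_t\in[0,b]$ be adapted. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_t\big(\mathbb E_{t-1}\chi_t/(2b)-\chi_t/b\big)$ is a supermartingale. So, with probability at least $1-\delta/10$,
$$\sum_t\mathbb E_{t-1}\chi_t\le2\sum_t\chi_t+2b\log(10/\delta).$$
Apply this to the probe indicator and to the random sums inside $X_t$ and $Z_t$, each multiplied by the indicator of a clean past. The values of $b$ are $1$, $H_{\mathcal F}$ and $H$.

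There are at most $|\mathcal F|N$ probes. Each pair $(s,a)$ occurs at most once per episode, so it contributes at most $2+\log T$ to the total of $1/n_h$. Thus
$$\sum_tp_t\lesssim|\mathcal F|N,\qquad\sum_tX_t\lesssim|\mathcal F|AL,\qquad\sum_tZ_t\lesssim SHAL.$$
Sum (12) using Cauchy–Schwarz and $M\le2HB$, and substitute into (10). The total failure probability is below $0.8\delta$. ∎

### C.4 Proof of Theorem 1 and Corollary 1

Lemma 4 gives (4), since $M|\mathcal F|N$ and $\kappa SAML^2$ are both bounded, up to constants, by its second term.

Each $E_s$ has $O(QM)$ elements, so each episode solves polynomially many linear programs of polynomial size. Their coefficients are built from the inputs, search outputs, rounded confidence bounds and rounded pairs. All of these have polynomial bit length. The values $\underline J$ enter only objectives, and linearly, so their common denominator also has polynomial length. This proves the running time.

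Bound (10) holds for every best response to the contract of episode $t$. Indeed, planned actions are unique, and all other behavior was bounded by $M$. Averaging (10) over $t$ proves Corollary 1. ∎

## D Proof of Theorem 2

In both parts the agent breaks ties by lowest index.

**Part (a).** Let $\Delta=\frac14\sqrt{B/T}$, and call the terminal states $0$ and $1$. Action $0$ is free, leads to state $0$ and has reward $1/2$. Action $1$ has reward $3/4$, reaches state $1$ with probability $p_\pm=(1\pm\Delta)/(2B)$, and costs $p_\pm B/2$.

In both instances, action $1$ is a best response exactly when $x(1)-x(0)\ge B/2$. The anchors $(0,0)$ and $(0,B)$ have margin at least $1/8$. The best profits from the two actions are $1/2$ and $1/2\mp\Delta/4$. So the optimal action differs between the instances, and playing the other one loses at least $\Delta/4$.

The agent responds identically in the two instances. The KL divergence between the laws of the whole interaction is therefore at most
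$$T\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{8T\Delta^2}B=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected regrets thus sum to at least $T\Delta/8$, and one of them is at least $\sqrt{BT}/64$.

**Part (b).** Let $o_1\in\mathbb R^S$ be the unit vector along $(S-1,-1,\dots,-1)$. Space unit vectors $o_1,\dots,o_A=-o_1$ evenly on a half-circle orthogonal to $\mathbf 1$. At every state, let costs be zero and $P_a=(\mathbf 1+o_a/2)/S$.

The anchor $(\mathbf 1+o_a)/2$ has margin at least $(1-\cos(\pi/A))/(4S)\ge1/(2SA^2)$. Every coordinate satisfies $|P_1(z)-P_A(z)|\ge S^{-2}>1/T$, so $\kappa=1$.

Put $m=\lfloor T/(4S)\rfloor\ge A$ and $\Delta=\frac14\sqrt{A/m}$. At each state in layers $2,\dots,H$, choose a good action independently and uniformly. Rewards are Bernoulli, with mean $1/2+\Delta$ for good actions and $1/2$ otherwise. Always playing good actions is a best response to the zero contract. Hence the expected regret is at least $\Delta$ times the expected number of other actions played in these layers.

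We use the following consequence of Theorem A.2 of Auer et al. (2002). In an $A$-armed bandit with this prior and this $\Delta$, every strategy pulls a non-good arm at least $m/5$ times in its first $m$ pulls, in expectation.

The actions at one state form such a strategy, since the rest of the interaction can be simulated without knowing that state's good action. If there are fewer than $m$ visits, extend the strategy arbitrarily. Each episode visits the state with conditional probability at least $1/(2S)$. So fewer than $m$ visits occur with probability at most $e^{-T/(16S)}\le1/10$.

Each state therefore contributes at least $m/10$ mistakes in expectation. The regret averaged over the prior is at least $(H-1)S\Delta m/10=\Omega(H\sqrt{SAT})$. ∎

## E Proof of Corollary 2

Move all list entries into $[\gamma,B-\gamma]$ as in Section 4.1, and put $\rho=\gamma/(8SB)$. Adding two anchor inequalities gives $(P_a-P_b)\cdot(\tilde x_a-\tilde x_b)\ge2\gamma$. Hence
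$$\|P_a-P_b\|_\infty\ge16\rho\qquad(a\ne b).\tag{13}$$
We run SAM with margin $\gamma'=6\gamma\rho\le\gamma$, which changes $L$ by a constant factor. We select anchors at the start of each survey, and at each metered state before building its model.

For a list element $x$ and a coordinate $z$, let $\psi(\theta)=R_s(x+\theta\mathbf 1_z)$. We obtain estimates $p^\pm(z)$ within $\rho$ of numbers $q^\pm(z)$, defined as follows.

- At a metered state, $q^\pm(z)$ is the slope of the chord of $\psi$ between $0$ and $\pm\gamma/2$. The meter measures it.
- At a surveyed state, make $O(L/\rho^2)$ probes with $x\pm\frac\gamma2\mathbf 1_z$, and let $p^\pm(z)$ be the frequency of $z$. Here $q^\pm(z)$ is its average conditional probability, which is a subgradient of $\psi$ at $\pm\gamma/2$. By Azuma–Hoeffding, all such estimates succeed with probability at least $1-\delta/10$.

Let $a$ be any best response to $x$. In both cases, convexity gives
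$$q^-(z)\le P_a(z)\le q^+(z),\qquad\psi(\pm\gamma/2)\le\psi(0)\pm\tfrac\gamma2q^\pm(z).$$
Accept $x$ if $p^+(z)-p^-(z)\le2\rho$ for every $z$. A true anchor has $q^+=q^-$, so it is accepted.

If $x$ is accepted, then $q^+-q^-\le4\rho$. For every $b$ and $z$,
$$\ell_b(x)\pm\tfrac\gamma2P_b(z)\le\psi(\pm\gamma/2)\le\ell_a(x)\pm\tfrac\gamma2P_a(z)+2\gamma\rho.$$
For $b\ne a$, choose $z$ and the sign according to (13). This gives $\ell_a(x)-\ell_b(x)\ge6\gamma\rho$. So every accepted vector is an anchor with margin $\gamma'$.

Acceptance also gives $\|p^+-P_a\|_\infty\le3\rho$. By (13), two accepted vectors induce the same action exactly when their estimates $p^+$ are within $6\rho$. Keeping one vector from each class gives one anchor per action. The same comparison matches action labels between different selections at a state.

Each selection costs $K\cdot\mathrm{poly}(S,A,H,B,1/\gamma,L)$ probes. This changes only $N$ in the proof of Theorem 1. ∎
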